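\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\newcommand{\ud}{\underline{d}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Short proofs of a Pontryagin principle and an envelope theorem]
{Short proofs of the Pontryagin principle and the envelope theorem of Blot and Yilmaz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blot and Yilmaz proved a Pontryagin principle and an envelope theorem for
fixed-time problems of Bolza in a Banach space, with piecewise continuous
controls and finitely many terminal constraints, under weak differentiability
assumptions. We give short self-contained proofs of both theorems, adding no
assumption to theirs. The lengths of the needle variations are made functions
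of a trial multiplier, and Brouwer's theorem then yields the multipliers with
no separation theorem and no multiplier rule. The envelope theorem concerns
directionally differentiable families of solutions under a linear independence
condition; our proof removes its assumption that the dual of the control space
carries a continuous inner product.
\end{abstract}
\maketitle

\noindent{\bf Mathematics Subject Classification:} 49K15, 90C31, 49J50.\\
{\bf Key words:} Pontryagin principle, needle variations, Brouwer's theorem,
envelope theorem.

\section{Introduction}
This paper is concerned with the problem of Bolza
\[
(\mathcal B)
\left\{
\begin{array}{cl}
\text{Maximize} & \int_0^T f^0(t,x(t),u(t))\,dt+g^0(x(T))\\
\text{subject to} & x\in PC^1([0,T],\Omega),\ u\in NPC^0_R([0,T],U)\\
& \ud x(t)=f(t,x(t),u(t))\ \ (0\le t\le T),\quad x(0)=\xi_0\\
& g^i(x(T))\ge0\ \ (1\le i\le m),\quad h^j(x(T))=0\ \ (1\le j\le q),
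\end{array}\right.
\]
and with its value when the data depend on a parameter. Blot and Yilmaz
\cite{BY3} obtained a Pontryagin principle for $(\mathcal B)$ (their Theorem
2.1) and deduced an envelope theorem from it (their Theorem 3.1). Their state
space is a Banach space, Fr\'echet differentiability of $f^0$ and $f$ is
required only along the optimal trajectory, and the terminal functions need only
be Hadamard differentiable at its endpoint, the $h^j$ being continuous nearby.
We reprove these two theorems in their full generality. The corollaries of
\cite{BY3} are not revisited.

Proofs of the principle by needle variations usually follow one of two routes;
see the discussion in \cite{DO}. The first, from \cite{PBGM}, builds a convex
cone of endpoint variations, proves a covering property, and separates. The
second extends the endpoint map to negative needle lengths, applies a multiplier
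rule, and ends with a compactness argument. The simple proofs of Korytowski
\cite{Ko} and of Dmitruk and Osmolovskii \cite{DO} take the second route, for
continuously differentiable data in finite dimension; they do not cover the
present assumptions. The proof in \cite{BY3}, which develops \cite{Mi} and
\cite{BY}, also takes it. It consists of eleven lemmas, and it relies on several
results of \cite{BY} and on the multiplier rule of \cite{Yi}.

We keep the needles and the final compactness argument, and replace what lies
between them by one application of Brouwer's theorem. Given a trial multiplier,
we open each needle according to the gain in the Hamiltonian that it offers. By
optimality, a vector field which records the resulting terminal values has no
zero. So it points inward at some point of the unit sphere, and in the limit this
says that no needle offers any gain. No cone, separation theorem, extension or
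multiplier rule is needed. Each needle is placed in a time slot of its own, so
that a single Gronwall estimate controls the varied trajectories.

For the envelope theorem, \cite{BY3} proves that the multipliers are continuous
in the parameter, by a Gram--Schmidt process from \cite{BY2} which requires a
continuous inner product on the dual of the control space. We only use that
linear independence survives small perturbations, and that assumption
disappears.

Several ideas below are borrowed. Brouwer's theorem is the classical tool for
constraints which are differentiable at one point only; see Halkin \cite{Ha} and
also \cite{Bl,Yi}. Weights given by positive parts of gains come from Nash's
proof of the existence of equilibria \cite{Na}. Multipliers appear as limits of
normalized defects in McShane's penalty proof \cite{Mc}. The compactness argument
goes back to Dubovitskii and Milyutin (see \cite{DO}) and is used in
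\cite{Mi,BY,BY3}. The Lipschitz bound in Lemma \ref{lem:traj}, relation
(\ref{eq:rel}) and the last integration by parts are as in \cite{BY3}; we prove
them again. Apart from Brouwer's theorem, we rely only on elementary analysis:
the Cauchy--Lipschitz theorem for globally Lipschitz fields, Gronwall's lemma,
the mean value inequality and dominated convergence.

The paper is organized as follows. Section 2 states the Pontryagin principle,
proves it for the problem of Mayer, and then passes to the problem of Bolza.
Section 3 states the envelope theorem and proves it in four steps.

\section{The Pontryagin principle}
\subsection{Statement for the problem of Bolza}
Let $T>0$, let $\Omega$ be an open subset of a real Banach space $E$, let
$\xi_0\in\Omega$, and let $U$ be a Hausdorff space. The data of $(\mathcal B)$
are $f^0:[0,T]\times\Omega\times U\to\R$, $f:[0,T]\times\Omega\times U\to E$,
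and $g^0,\dots,g^m,h^1,\dots,h^q:\Omega\to\R$.

We use the notation of \cite{BY3}. A function belongs to $NPC^0_R([0,T],U)$ if
it is right-continuous on $[0,T[$ and left-continuous at $T$, and has finitely
many discontinuities, with a left limit in $U$ at each of them. On each interval
of continuity it extends continuously to the closed interval, so its values lie
in a compact subset of $U$. The space $PC^1([0,T],E)$ consists of the primitives
$x$ of the functions $\ud x\in NPC^0_R([0,T],E)$, and $PC^1([0,T],\Omega)$ of
those with values in $\Omega$.

The symbols $D_G$, $D_H$, $D_F$ stand for the G\^ateaux, Hadamard and Fr\'echet
differentials, which are bounded linear maps. A further index indicates a partial
differential. Hadamard differentiability of $\phi$ at $z$ means that
\begin{equation}\label{eq:had}
\frac{\phi(z+\theta_nz_n)-\phi(z)}{\theta_n}\longrightarrow D_H\phi(z)\cdot z_\infty
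\qquad\text{whenever }\theta_n\to0+\text{ and }z_n\to z_\infty .
\end{equation}
It implies continuity at $z$.

Let $(x_0,u_0)$ be an admissible process of $(\mathcal B)$.

\smallskip\noindent
{\bf Conditions on the integrand and the vector field.} For $\phi=f^0$ and
$\phi=f$:
\begin{itemize}
\item[{\bf (A1)}] $\phi$ is continuous, and $D_{G,2}\phi$ exists everywhere and
is bounded on $[0,T]\times K\times M$ for all compact sets $K\subset\Omega$ and
$M\subset U$.
\item[{\bf (A2)}] $D_{F,2}\phi(t,x_0(t),\zeta)$ exists for all
$(t,\zeta)\in[0,T]\times U$ and is continuous in $(t,\zeta)$.
\end{itemize}
{\bf Condition on the terminal functions.}
\begin{itemize}
\item[{\bf (A3)}] All the $g^i$ and $h^j$ are Hadamard differentiable at
$x_0(T)$, and the $h^j$ are continuous near $x_0(T)$.
\end{itemize}
These are the six assumptions of \cite[Theorem 2.1]{BY3}, regrouped. The
Hamiltonian is
$H(t,\xi,\zeta,p,\lambda):=\lambda f^0(t,\xi,\zeta)+p\cdot f(t,\xi,\zeta)$.

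\begin{theorem}\label{th:pmp}
Let $(x_0,u_0)$ be a solution of $(\mathcal B)$ satisfying {\rm (A1)--(A3)}.
Then there are real numbers $\lambda_0,\dots,\lambda_m,\mu_1,\dots,\mu_q$ and
$p\in PC^1([0,T],E^*)$ such that:
\begin{itemize}
\item[(NN)] the $\lambda_i$ and $\mu_j$ are not all zero;
\item[(Si)] $\lambda_i\ge0$ for $0\le i\le m$;
\item[(S$\ell$)] $\lambda_ig^i(x_0(T))=0$ for $1\le i\le m$;
\item[(TC)] $p(T)=\sum_{i=0}^m\lambda_iD_Hg^i(x_0(T))+\sum_{j=1}^q\mu_jD_Hh^j(x_0(T))$;
\item[(AE)] $\ud p(t)=-D_{F,2}H(t,x_0(t),u_0(t),p(t),\lambda_0)$ for all $t\in[0,T]$;
\item[(MP)] for all $t\in[0,T]$, $u_0(t)$ maximizes
$H(t,x_0(t),\cdot,p(t),\lambda_0)$ on $U$;
\item[(CH)] $t\mapsto H(t,x_0(t),u_0(t),p(t),\lambda_0)$ is continuous on $[0,T]$.
\end{itemize}
\end{theorem}

\subsection{Proof for the problem of Mayer}
In this subsection $f^0=0$. We begin with the lemma which produces the
multipliers. The space $\R^d$ is Euclidean, with norm $|\cdot|$, and upper
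indices denote coordinates.

\begin{lemma}\label{lem:fix}
Let $1\le\ell\le d$, $w_1,\dots,w_N\in\R^d$ and $W(a):=\sum_{i=1}^Na_iw_i$. For
small $\eps>0$, let $\Gamma_\eps:[0,1]^N\to\R^d$ be maps such that
\begin{itemize}
\item[(a)] $\Gamma_\eps\to W$ uniformly on $[0,1]^N$ as $\eps\to0$;
\item[(b)] $\Gamma_\eps^k$ is continuous for $k>\ell$;
\item[(c)] there is no $a$ with $\Gamma^k_\eps(a)>0$ for all $k\le\ell$ and
$\Gamma^k_\eps(a)=0$ for all $k>\ell$.
\end{itemize}
Then some unit vector $\nu\in\R^d$ satisfies $\nu^k\ge0$ for all $k\le\ell$ and
$\nu\cdot w_i\le0$ for all $i$.
\end{lemma}

\begin{proof}
Put $\eta_\eps:=\eps+\sup|\Gamma_\eps-W|$, which tends to $0$. For $\nu$ in the
closed unit ball of $\R^d$, put $a_i(\nu):=\min\{1,\max\{0,\nu\cdot w_i\}\}$ and
\[
\Psi^k_\eps(\nu):=
\begin{cases}
W^k(a(\nu))+\min\{\nu^k,0\}-\eta_\eps & \text{if }k\le\ell,\\
\Gamma_\eps^k(a(\nu)) & \text{if }k>\ell.
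\end{cases}
\]
The map $\Psi_\eps$ is continuous by (b). It has no zero by (c), because
$\Gamma^k_\eps(a(\nu))>\Psi_\eps^k(\nu)$ for $k\le\ell$. By Brouwer's theorem,
the continuous self-map $-\Psi_\eps/|\Psi_\eps|$ of the ball has a fixed point
$\nu_\eps$. Thus $|\nu_\eps|=1$ and $\nu_\eps\cdot\Psi_\eps(\nu_\eps)<0$. Along
some sequence $\eps\to0$, $\nu_\eps$ tends to a unit vector $\nu$, and (a) gives
\[
\sum_{i=1}^Na_i(\nu)\,(\nu\cdot w_i)+\sum_{k\le\ell}\big(\min\{\nu^k,0\}\big)^2\le0 .
\]
Every term is non-negative, so every term is zero. This is the conclusion.
\end{proof}

Now fix pairs $(t_1,v_1),\dots,(t_N,v_N)$ in $[0,T[\,\times U$. For $\eps>0$ and
$a\in[0,1]^N$, let
\[
I_i^{\eps,a}:=[\,t_i+i\eps,\ t_i+(i+a_i)\eps\,[\,,\qquad
u_{\eps,a}(t):=
\begin{cases}
v_i & \text{if }t\in I_i^{\eps,a},\ 1\le i\le N,\\
u_0(t) & \text{otherwise.}
\end{cases}
\]
For small $\eps$, the slots $[t_i+i\eps,t_i+(i+1)\eps[$ end before $T$ and are
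disjoint, even if some $t_i$ coincide. Then $u_{\eps,a}\in NPC^0_R([0,T],U)$, and
$u_{\eps,a}=u_{\eps,b}$ outside $N$ intervals of total length $\eps\|a-b\|_1$.

\begin{lemma}\label{lem:traj}
There is a constant $C$ such that, for all small $\eps$, the problems
$\ud x=f(t,x,u_{\eps,a})$, $x(0)=\xi_0$, where $a\in[0,1]^N$, have solutions
$x_{\eps,a}\in PC^1([0,T],\Omega)$ with $x_{\eps,0}=x_0$ and
\begin{equation}\label{eq:lip}
\|x_{\eps,a}-x_{\eps,b}\|_\infty\le C\eps\|a-b\|_1\qquad(a,b\in[0,1]^N).
\end{equation}
\end{lemma}

\begin{proof}
Let $K:=x_0([0,T])$, and let $M\subset U$ be a compact set containing the $v_i$
and the values of $u_0$. For some $r>0$, the set
$K_r:=\{\xi:\operatorname{dist}(\xi,K)\le r\}$ lies in $\Omega$ and
$\|D_{G,2}f\|$ has a finite bound $L$ on $[0,T]\times K_r\times M$. Otherwise
$\|D_{G,2}f\|$ would tend to infinity along a sequence
$(s_n,\xi_n,\zeta_n)_{n\ge1}$ in $[0,T]\times\Omega\times M$ with
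$\operatorname{dist}(\xi_n,K)\to0$, and (A1) would fail for the compact set
$K\cup\{\xi_n:n\ge1\}$. By the mean value inequality, $f(t,\cdot,\zeta)$ is
$L$-Lipschitz on $\overline B(x_0(t),r)$ for all $t$ and all $\zeta\in M$.

The radial retraction $\Pi(y):=ry/\max\{r,\|y\|\}$ is $2$-Lipschitz. Hence
\[
\tilde f(t,\xi,\zeta):=f\big(t,\,x_0(t)+\Pi(\xi-x_0(t)),\,\zeta\big)
\]
is continuous on $[0,T]\times E\times M$, is $2L$-Lipschitz in $\xi$, and is
bounded by $c:=Lr+\max_{[0,T]\times M}\|f(t,x_0(t),\zeta)\|$. The
Cauchy--Lipschitz theorem, applied on the successive intervals of continuity of
$u_{\eps,a}$, gives a unique solution $x_{\eps,a}\in PC^1([0,T],E)$ of
$\ud x=\tilde f(t,x,u_{\eps,a})$, $x(0)=\xi_0$. By uniqueness, $x_{\eps,0}=x_0$.
Moreover
\[
\|x_{\eps,a}(t)-x_{\eps,b}(t)\|\le2c\,\eps\|a-b\|_1
+2L\int_0^t\|x_{\eps,a}(s)-x_{\eps,b}(s)\|\,ds,
\]
so Gronwall's lemma gives (\ref{eq:lip}) with $C:=2ce^{2LT}$. If $CN\eps\le r$,
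then $\|x_{\eps,a}-x_0\|_\infty\le r$, and so $\tilde f=f$ along $x_{\eps,a}$.
\end{proof}

By (A2), $A(t):=D_{F,2}f(t,x_0(t),u_0(t))$ defines an element of
$NPC^0_R([0,T],\mathcal L(E,E))$. Let $R\in PC^1([0,T],\mathcal L(E,E))$ solve
the linear equation $\ud R=-RA$, $R(T)=\mathrm{id}_E$, and put
\[
\Delta(t,v):=R(t)\big[f(t,x_0(t),v)-f(t,x_0(t),u_0(t))\big].
\]

\begin{lemma}\label{lem:exp}
If $\eps_n\to0+$ and $a^{(n)}\to a$ in $[0,1]^N$, then
\[
\frac{x_{\eps_n,a^{(n)}}(T)-x_0(T)}{\eps_n}\longrightarrow\sum_{i=1}^Na_i\Delta(t_i,v_i).
\]
\end{lemma}

\begin{proof}
Write $x_n$ and $I_i^n$ for the corresponding trajectory and intervals, and put
\[
\omega_n(t):=f(t,x_n(t),u_0(t))-f(t,x_0(t),u_0(t))-A(t)(x_n(t)-x_0(t)).
\]
Integrating the derivative of $R(t)(x_n(t)-x_0(t))$ over $[0,T]$, we get
\[
x_n(T)-x_0(T)=\sum_{i=1}^N\int_{I_i^n}R(t)\big[f(t,x_n(t),v_i)-f(t,x_n(t),u_0(t))\big]dt
+\int_0^TR\,\omega_n\,dt .
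\]
By (\ref{eq:lip}), $\|x_n-x_0\|_\infty\le CN\eps_n$. Hence
$\|\omega_n(t)\|/\eps_n$ is at most $2LCN$, and it tends to $0$ for each $t$
because $A(t)$ is a Fr\'echet differential. By dominated convergence, the last
integral is $o(\eps_n)$. The interval $I_i^n$ has length $a_i^{(n)}\eps_n$ and
approaches $t_i$ from the right. Since $f$, $R$, $x_0$ are continuous and $u_0$
is right-continuous, the integrand on $I_i^n$ tends uniformly to
$\Delta(t_i,v_i)$. Dividing by $\eps_n$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pmp} when $f^0=0$]
Let $\mathcal A:=\{0\}\cup\{i\ge1:g^i(x_0(T))=0\}$, let $\ell$ be its
cardinality, and let $d:=\ell+q$. Define $\Gamma:\Omega\to\R^d$ and
$w(t,v)\in\R^d$ by
\[
\Gamma:=\big((g^i-g^i(x_0(T)))_{i\in\mathcal A},\,(h^j)_{1\le j\le q}\big),\qquad
w(t,v):=D_H\Gamma(x_0(T))\cdot\Delta(t,v).
\]
Note that $\Gamma(x_0(T))=0$. Given finitely many pairs $(t_i,v_i)$ as above, we
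apply Lemma \ref{lem:fix} to $w_i:=w(t_i,v_i)$ and
$\Gamma_\eps(a):=\Gamma(x_{\eps,a}(T))/\eps$. Let us check its assumptions.

By Lemma \ref{lem:exp} and (\ref{eq:had}), $\Gamma_{\eps_n}(a^{(n)})\to W(a)$
whenever $\eps_n\to0+$ and $a^{(n)}\to a$. As the cube is compact, this gives
(a). For small $\eps$, (b) follows from (\ref{eq:lip}) and (A3). For small
$\eps$ we also have $g^i(x_{\eps,a}(T))>0$ for all $a$ and all
$i\notin\mathcal A$, by (\ref{eq:lip}) and the continuity of $g^i$ at $x_0(T)$.
A point $a$ violating (c) would therefore give an admissible process
$(x_{\eps,a},u_{\eps,a})$ strictly better than $(x_0,u_0)$. So (c) holds.

Consequently, any finitely many of the closed conditions
\begin{equation}\label{eq:all}
\nu\cdot w(t,v)\le0,\qquad(t,v)\in[0,T[\,\times U,
\end{equation}
have a common solution in the compact set
$\{\nu:|\nu|=1,\ \nu^k\ge0\text{ for }k\le\ell\}$. Hence some $\nu$ in this set
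satisfies them all. Write
$\nu=((\lambda_i)_{i\in\mathcal A},(\mu_j)_{1\le j\le q})$, put $\lambda_i:=0$
for $i\notin\mathcal A$, and define
\[
p(t):=\Big(\sum_{i=0}^m\lambda_iD_Hg^i(x_0(T))+\sum_{j=1}^q\mu_jD_Hh^j(x_0(T))\Big)\circ R(t).
\]
Then (NN), (Si), (S$\ell$), (TC) and (AE) hold by construction. Condition
(\ref{eq:all}) is (MP) for $t<T$, and the case $t=T$ follows by continuity, since
$u_0(T-)=u_0(T)$. Finally, let $M\subset U$ be a compact set containing the
values of $u_0$. By (MP), the function in (CH) equals
$\max_{\zeta\in M}p(t)\cdot f(t,x_0(t),\zeta)$. It is continuous, being the
maximum of a jointly continuous function over a fixed compact set.
\end{proof}

\subsection{Proof for the problem of Bolza}
We make the usual reduction. Add a real state variable $\sigma$ with
$\ud\sigma=f^0(t,x,u)$ and $\sigma(0)=0$, and take $\sigma(T)+g^0(x(T))$ as the
criterion. This gives an equivalent problem of Mayer on $\R\times\Omega$, with
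vector field $(f^0,f)$, which satisfies (A1)--(A3). The case just proved provides
multipliers and an adjoint function $(p^0,p)$ with values in $\R\times E^*$. The
vector field does not depend on $\sigma$, so $p^0$ is constant by (AE), and
$p^0=\lambda_0$ by (TC). The Hamiltonian of the new problem is then
$H(t,\xi,\zeta,p(t),\lambda_0)$, and its conclusions are those of Theorem
\ref{th:pmp}. \qed

\section{The envelope theorem}
Let $X$ be a real Banach space, let $Y$ and $Z$ be real normed spaces, and let
$\Omega\subset X$ and $U\subset Y$ be open. The data $f^0,f,g^i,h^j$ now have a
further, last, argument $\pi\in Z$. We write $(\mathcal B,\pi)$ for the problem
obtained by fixing $\pi$, and $V[\pi]$ for its value. The initial state $\xi_0$
does not depend on $\pi$.

\subsection{Main result}
Fix $\pi_0,\delta\pi\in Z$. For a map $\phi$ with values in a normed space,
$D_G^+\phi[\pi_0;\delta\pi]$ is the right derivative of
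$\theta\mapsto\phi[\pi_0+\theta\delta\pi]$ at $0$. The space $NPC_R^0([0,T],Y)$
carries the norm $\|u\|_\infty$, and $PC^1([0,T],X)$ carries the norm
$\|x\|_\infty+\|\ud x\|_\infty$, so that $\ud$ is continuous, as in \cite{BY3}.

\smallskip\noindent
{\bf Condition on the solutions.}
\begin{itemize}
\item[{\bf (SO)}] For each $\pi$ in an open neighborhood $P$ of $\pi_0$, the
problem $(\mathcal B,\pi)$ has a solution $(x[\pi],u[\pi])$. The derivatives
$D_G^+x[\pi_0;\delta\pi]$ and $D_G^+u[\pi_0;\delta\pi]$ exist in the above
spaces.
\end{itemize}
We abbreviate $z[\pi](t):=(x[\pi](t),u[\pi](t),\pi)$ and $z_0:=z[\pi_0]$.

\smallskip\noindent
{\bf Conditions on the data.}
\begin{itemize}
\item[{\bf (E1)}] For each $\pi\in P$, the problem $(\mathcal B,\pi)$ satisfies
(A1)--(A3) at $(x[\pi],u[\pi])$.
\item[{\bf (E2)}] For each $t$, $f^0(t,\cdot)$ and $f(t,\cdot)$ are Hadamard
differentiable at $z_0(t)$. All the $g^i$ and $h^j$ are Hadamard differentiable
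at $(x[\pi_0](T),\pi_0)$.
\item[{\bf (E3)}] There are $\rho>0$ and an integrable $\kappa:[0,T]\to\R_+$ such
that, for each $t$, $f^0(t,\cdot)$ is $\kappa(t)$-Lipschitz on $B(z_0(t),\rho)$.
\end{itemize}
{\bf Condition at the final time.}
\begin{itemize}
\item[{\bf (E4)}] For each $\pi\in P$, $D_{H,3}f^0(T,z[\pi](T))$ and
$F[\pi]:=D_{H,3}f(T,z[\pi](T))$ exist. The maps from $P$ into $Y^*$ given by
\begin{align*}
e_0[\pi]&:=D_{H,1}g^0(x[\pi](T),\pi)\circ F[\pi]+D_{H,3}f^0(T,z[\pi](T)),\\
e_i[\pi]&:=D_{H,1}g^i(x[\pi](T),\pi)\circ F[\pi]\qquad(1\le i\le m),\\
e_{m+j}[\pi]&:=D_{H,1}h^j(x[\pi](T),\pi)\circ F[\pi]\qquad(1\le j\le q)
\end{align*}
are continuous at $\pi_0$, and $e_1[\pi_0],\dots,e_{m+q}[\pi_0]$ are linearly
independent.
\end{itemize}

\begin{theorem}\label{th:env}
Assume {\rm (SO)} and {\rm (E1)--(E4)}. Then exactly one family
$((\lambda_i),(\mu_j),p)$ with $\lambda_0=1$ satisfies the conclusions of Theorem
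\ref{th:pmp} for the solution $(x[\pi_0],u[\pi_0])$ of $(\mathcal B,\pi_0)$.
Moreover $D_G^+V[\pi_0;\delta\pi]$ exists and, with
$G:=g^0+\sum_{i=1}^m\lambda_ig^i+\sum_{j=1}^q\mu_jh^j$,
\begin{equation}\label{eq:env}
\begin{split}
D_G^+V[\pi_0;\delta\pi]={}&D_{H,2}G(x[\pi_0](T),\pi_0)\cdot\delta\pi
+\int_0^TD_{H,4}f^0(t,z_0(t))\cdot\delta\pi\,dt\\
&+\int_0^Tp(t)\cdot D_{H,4}f(t,z_0(t))\cdot\delta\pi\,dt,
\end{split}
\end{equation}
where both integrands are Borel and Lebesgue integrable.
\end{theorem}

\begin{remark}
Theorem \ref{th:env} contains \cite[Theorem 3.1]{BY3}. In the labels of that
paper, (SO) is unchanged; (E1) follows from (IC1), (IC4), (V1), (V3), (CT1),
(CT2); (E2) follows from (IC2), (V2), (CT1); (E3) is (IC3); and (E4) follows
from (IC2), (V2), (CVT1), (CVT2). The remaining assumption (ESP), the existence
of a continuous inner product on $Y^*$, is not needed.
\end{remark}

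\subsection{Proof of Theorem \ref{th:env}}
\mbox{}

\smallskip\noindent
{\bf First step: the multipliers.}
Let $\pi\in P$. By (E1), Theorem \ref{th:pmp} applies to $(x[\pi],u[\pi])$.
Consider any family satisfying its conclusions, and list its multipliers
$\lambda_0,\dots,\lambda_m,\mu_1,\dots,\mu_q$ as $c_0,\dots,c_{m+q}$. Since $U$
is open, (MP) at $t=T$ gives
$\lambda_0D_{H,3}f^0(T,z[\pi](T))+p(T)\circ F[\pi]=0$. By (TC) and (NN), this
reads
\begin{equation}\label{eq:rel}
\sum_{k=0}^{m+q}c_k\,e_k[\pi]=0,\qquad(c_0,\dots,c_{m+q})\ne0 .
\end{equation}
At $\pi=\pi_0$, the independence in (E4) shows that any relation of the form
(\ref{eq:rel}) has $c_0\neq0$ and is determined by $c_0$. So we can normalize to
$\lambda_0=1$, and the multipliers are then unique. So is $p$, by (TC) and the
linear equation (AE). From now on $\lambda_i$, $\mu_j$, $p$ denote this family.

\smallskip\noindent
{\bf Second step: a constraint with a non-zero multiplier stays active.}
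Let $1\le i\le m$ and $\lambda_i\ne0$. Up to a factor there is only one linear
relation among $e_0[\pi_0],\dots,e_{m+q}[\pi_0]$, and it involves $e_i[\pi_0]$.
Hence $(e_k[\pi_0])_{k\ne i}$ is linearly independent, that is,
\[
\gamma:=\min\Big\{\Big\|\sum_{k\ne i}c_ke_k[\pi_0]\Big\|:\sum_{k\ne i}|c_k|=1\Big\}>0 .
\]
For $\pi$ near $\pi_0$ we have $\|e_k[\pi]-e_k[\pi_0]\|<\gamma$ for all $k$, so
$(e_k[\pi])_{k\ne i}$ is still independent. Then $c_i\ne0$ in (\ref{eq:rel}), and
(S$\ell$) at $\pi$ gives $g^i(x[\pi](T),\pi)=0$. As the $h^j$ also vanish at
$(x[\pi](T),\pi)$, we obtain, for all $\pi$ near $\pi_0$,
\begin{equation}\label{eq:val}
V[\pi]=\int_0^Tf^0(t,z[\pi](t))\,dt+G(x[\pi](T),\pi).
\end{equation}

\smallskip\noindent
{\bf Third step: differentiation.}
Put $z_\theta:=z[\pi_0+\theta\delta\pi]$ and $y:=D_G^+x[\pi_0;\delta\pi]$. By
(SO), as $\theta\to0+$, $(z_\theta-z_0)/\theta$ tends uniformly to the bounded
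function $\dot z:=(y,D_G^+u[\pi_0;\delta\pi],\delta\pi)$. The functions
\[
t\mapsto\big(f^0(t,z_\theta(t))-f^0(t,z_0(t))\big)/\theta
\]
are piecewise continuous. They tend pointwise to
$D_{H,(2,3,4)}f^0(t,z_0(t))\cdot\dot z(t)$ by (E2) and (\ref{eq:had}), and for
small $\theta$ they are dominated by a constant multiple of $\kappa$, by (E3). So
their limit is Borel and integrable, and we may differentiate (\ref{eq:val})
under the integral sign. Since $D_{H,1}G(x[\pi_0](T),\pi_0)=p(T)$ by (TC), we
find that $D_G^+V[\pi_0;\delta\pi]$ exists and equals
\begin{equation}\label{eq:first}
\int_0^TD_{H,(2,3,4)}f^0(t,z_0(t))\cdot\dot z(t)\,dt+p(T)\cdot y(T)
+D_{H,2}G(x[\pi_0](T),\pi_0)\cdot\delta\pi .
\end{equation}
The same domination argument, with $z_0+\theta(0,0,\delta\pi)$ in place of
$z_\theta$, shows that $D_{H,4}f^0(t,z_0(t))\cdot\delta\pi$ is Borel and
integrable. Finally, $y$ is a derivative in $PC^1([0,T],X)$, so differentiating
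the state equation at each fixed $t$ gives
\begin{equation}\label{eq:var}
\ud y(t)=D_{H,(2,3,4)}f(t,z_0(t))\cdot\dot z(t),\qquad y(0)=0 .
\end{equation}

\smallskip\noindent
{\bf Fourth step: integration by parts.}
Put $\mathcal H(t,\cdot):=f^0(t,\cdot)+p(t)\cdot f(t,\cdot)$, and take all
differentials at $(t,z_0(t))$. We have $\ud p=-D_{H,2}\mathcal H$ by (AE), and
$D_{H,3}\mathcal H=0$ by (MP), since $U$ is open. With (\ref{eq:var}) this gives,
for all $t$,
\[
D_{H,(2,3,4)}f^0\cdot\dot z+\ud(p\cdot y)
=D_{H,(2,3,4)}\mathcal H\cdot\dot z-D_{H,2}\mathcal H\cdot y
=D_{H,4}f^0\cdot\delta\pi+p\cdot D_{H,4}f\cdot\delta\pi .
\]
The left-hand side and $D_{H,4}f^0\cdot\delta\pi$ are Borel and integrable, hence
so is the last term. The integral of $\ud(p\cdot y)$ over $[0,T]$ is
$p(T)\cdot y(T)$. Integrating the identity and substituting in (\ref{eq:first})
yields (\ref{eq:env}). \qed

\end{document}
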